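# The Price of a Deployment Budget under Arbitrary Query Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor built on paid foundation models has to learn which outputs to buy. Xu, Xu and Zhou (2026) proved that their method ACES-T is minimax, up to the number of distinct prices, when an affordable collection of models suffices. They also gave a unit-price example in which none suffices and a square-root regret is unavoidable. We determine the minimax regret in both cases and in between, up to universal constants. The result covers arbitrary prices and all budgets at least one largest price away from zero and from the total cost, and its benchmark is the best randomized choice of collection. A tuning-free method that randomizes between two collections attains it. Against the best affordable collection, the square-root rate occurs if and only if two different collections cost exactly the budget. For almost every price vector the optimal rate is therefore $1/n$, whereas ACES-T stays at $n^{-1/2}$ when the budget forces a choice. We also remove the number of distinct prices from the earlier minimax theorem.

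*Keywords:* Aggregation; Chaining; Cost-sensitive learning; Minimax regret; Shadow price

## 1 Introduction

When the predictions of foundation models are used as covariates, each covariate is billed every time it is evaluated. A limit on average spending then has two effects. It raises the smallest attainable risk, and it may make that risk harder to approach from data. This paper quantifies the second effect.

Xu, Xu and Zhou (2026), henceforth XXZ, formulated the problem and analyzed ACES-T, which minimizes the empirical risk over the $N_B$ collections of models that cost at most $B$. Their optimality theory has two parts. If the regression function uses only an affordable collection, their Theorem 2 gives minimax bounds that differ by the number $L_{\rm cost}$ of distinct prices. Otherwise, their Theorem 3 bounds the regret by a term of order $\sqrt{\log N_B/n}$, with a lower bound for unit prices and an integer budget covering at most $1/32$ of the models. Neither part identifies the optimal rate for general prices.

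We study a method, called ACES-M, that minimizes the empirical risk over mixtures of collections with average cost $B$. Its analysis rests on one observation. If two nearly optimal collections predict very differently, then buying their union for some inputs is better than using either. The prices therefore bound the distances between all predictors that are serious candidates, whatever the dependence among the outputs.

Our main result is that, with $q$ free features and at unit scale, the minimax regret has order

$$
\frac{q+\log N_B}{n}+\min\left\{W_B\sqrt{\frac{\eta}{n}},\ \frac{W_B^2}{n\xi}\right\}.
$$

Here $W_B$ is an explicit function of the prices, $\eta$ bounds the shadow price of the budget, and $\xi\ge0$ is any amount that the learner may spend beyond the benchmark. The case $\eta=0$ includes correct specification, and the case $\xi=0$ gives the price of a binding budget. We then show that, for the benchmark of XXZ, the square-root rate is caused by exact ties in cost.

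### 1.1 Related work

**Selection and aggregation.** Selection from a nonconvex class has slow rates under squared loss (Lee, Bartlett and Williamson, 1998), while aggregation has fast rates (Tsybakov, 2003). The gain from averaging two distant predictors underlies the methods of Audibert (2008) and Lecué and Mendelson (2009), and we borrow it. Apart from XXZ, the closest work is Saad and Blanchard (2021). For fixed experts, they prove slow rates with one query at prediction time and fast rates with two. Our theorem treats fractional budgets, unequal prices and fitted collections. Bousquet and Zhivotovskiy (2019) found a related effect in classification, where a small advantage for abstention restores fast rates.

**Feature acquisition.** Gadgil, Covert and Lee (2023) note that an average budget is at least as useful as a budget for each input, and Bingham (2026) studies the Lagrangian form of the acquisition problem. Our concern is how the multiplier affects the statistical rate.

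**Proof techniques.** Chaining with mutual information is due to Asadi, Abbe and Verdú (2018), and Zhou, Tian and Liu (2022) give a version with random chains. We apply it in a metric supplied by the prices. Priors with one signal in each block are standard in sparse regression; see, for example, Su and Candès (2016).

## 2 Problem formulation

We use the model of XXZ with squared loss. The training sample $\mathcal D_n$ consists of $n$ independent copies of $(\mathbf X,Y)\sim P$. A feature map $\mathbf b_q(\mathbf X)\in\mathbb R^q$, which includes an intercept, is free. Model $k\in[K]$ returns $F_k(\mathbf X)$ at price $c_k>0$. All outputs are recorded during training, and all these variables are square integrable. Write

$$
C(A)=\sum_{k\in A}c_k,\qquad \bar C=C([K]),\qquad \bar c=\max_k c_k .
$$

A collection $A$ is affordable if $C(A)\le B$. There are $N_B$ affordable collections, and the largest has $K_B$ members.

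At deployment, a procedure queries models sequentially and then predicts. Each decision may depend on the features, the outputs already acquired and an independent random number drawn for that input. Its risk $R_P(g)$ and its cost $C_P(g)$ are averages over the new observation and this random number.

The prediction class $\mathcal H_A$ consists of the functions $\mathbf b_q^\top\boldsymbol\gamma+\mathbf F_A^\top\boldsymbol\theta$ with coefficients in a compact convex set $\Theta_A$. These classes are nested, so that $\mathcal H_A\subseteq\mathcal H_{A'}$ when $A\subseteq A'$. Let $m_A$ minimize $R(h)=\mathbb E\{Y-h(\mathbf X)\}^2$ over $\mathcal H_A$, and put $V(A)=R(m_A)$. We consider two benchmarks,

$$
V_{\rm task}(B)=\min_{C(A)\le B}V(A),\qquad
V_{\rm mix}(B)=\min\Big\{\sum_A\mu(A)V(A):\sum_A\mu(A)C(A)\le B\Big\},
$$

where $\mu$ ranges over distributions on all collections. The first is the benchmark of XXZ. The second is never larger, and in the Gaussian examples used for our lower bounds it is the smallest risk of any procedure within the budget (Lemma B.2).

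The function $V_{\rm mix}$ is convex, nonincreasing and piecewise linear. We define the *shadow price* $\eta_B$ as minus its right derivative at $B$. It is nonincreasing in $B$, and it vanishes if $\mathbb E(Y\mid\mathbf X)$ lies in an affordable class. By convexity,

$$
\Delta_B(A):=V(A)+\eta_B\{C(A)-B\}-V_{\rm mix}(B)\ge0\quad\text{for every }A. \tag{1}
$$

## 3 Method

Let $\widehat m_A$ be the least squares fit over $\mathcal H_A$, with empirical risk $\widehat R_n(A)$. For $0<B\le\bar C$, ACES-M solves

$$
\widehat\mu_B\in\arg\min\Big\{\sum_A\mu(A)\widehat R_n(A):\sum_A\mu(A)C(A)=B\Big\}. \tag{2}
$$

For each new input it draws $A\sim\widehat\mu_B$, queries $A$ and predicts with $\widehat m_A$. We denote this procedure by $\widehat g_B$.

The linear program (2) has two equality constraints, so it has a solution supported on at most two collections. The average cost is exactly $B$ for every training sample. No validation sample or tuning parameter is needed.

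## 4 Theoretical analysis

Throughout, $\|\cdot\|$ is the $L_2(P)$ norm, and $\lesssim$ and $\asymp$ hide universal constants. Proofs are in the Supplementary Material.

### 4.1 Moment condition and complexity of the prices

**Assumption 1.** For some $M>0$, all $h,h',h''\in\mathcal H_{[K]}$ and all integers $r\ge2$,

$$
\mathbb E|(Y-h)(h'-h'')|^r\le r!\,M^{2r-2}\|h'-h''\|^2 .
$$

Theorem 3(i) of XXZ assumes that the predictions and the regression function are bounded by $\bar t$, with conditionally sub-Gaussian noise of scale at most $\bar t$. Then $|h'-h''|\le2\bar t$ and $\mathbb E(|Y-h|^r\mid\mathbf X)\le r!(\kappa\bar t)^r$ for a universal $\kappa$. Hence Assumption 1 holds with $M\asymp\bar t$. It also admits Gaussian outputs.

Let $\operatorname{ent}(u)=-u\log u-(1-u)\log(1-u)$ and $\omega(u)=\{u(1-u)\operatorname{ent}(u)\}^{1/2}$. With $\pi$ ranging over $[0,1]^K$, define

$$
H_B=\max_{\sum c_k\pi_k\le B}\sum_k\operatorname{ent}(\pi_k),\qquad
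W_B=\max_{\sum c_k\pi_k=B}\sum_k\sqrt{c_k}\,\omega(\pi_k).
$$

Both are concave programs. Lemmas A.1 and B.1 show that

$$
W_B^2\le BH_B,\qquad \eta_B\le 8M^2/B,\qquad H_B\asymp\log N_B\ \text{ if }B\ge\bar c. \tag{3}
$$

### 4.2 Guarantees for ACES-M

**Theorem 1 (Regret of ACES-M).** Under Assumption 1, for all prices, all $0<B\le\bar C$ and all $n\ge1$,

$$
\mathbb E R_P(\widehat g_B)-V_{\rm mix}(B)\lesssim MW_B\sqrt{\frac{\eta_B}{n}}+\frac{M^2(q+H_B)}{n}. \tag{4}
$$

With probability at least $1-\delta$, the same bound holds without the expectation, with $W_B+\sqrt{B\log(1/\delta)}$ in place of $W_B$ and $H_B+\log(1/\delta)$ in place of $H_B$.

To compare with XXZ, delete the models that cost more than $B$, which leaves $V_{\rm task}(B)$ unchanged. In the worst case and at fixed confidence, their bound for ACES-T has order

$$
M^2\sqrt{\log N_B/n}+M^2\{(q+K_B)\log n+\log N_B\}/n .
$$

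By (3), the right side of (4) is never of larger order. It has no factor $\log n$ and refers to a stronger benchmark. Their bound also has instance-dependent refinements, which we do not claim to dominate on every instance.

### 4.3 Minimax optimality

A *design* consists of the law of $\mathbf X$, the maps $\mathbf b_q$ and $\mathbf F$, and the domains $\Theta_A$. Fix the prices, $q$, $M$, $B$, a bound $\eta$ on the shadow price and an allowance $\xi\ge0$. For $j\in\{{\rm mix},{\rm task}\}$, let

$$
\mathfrak R_j=\sup_{\rm design}\ \inf_{\widehat g}\ \sup_P\ \{\mathbb E R_P(\widehat g)-V_j(B)\}.
$$

The infimum is over all procedures trained on $\mathcal D_n$ with $C_P(\widehat g)\le B+\xi$ almost surely. They may know the design and adapt their queries to the input. The inner supremum is over laws with that design that satisfy Assumption 1 and $\eta_B\le\eta$. With $1/0=\infty$, put

$$
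r_n(\xi)=\frac{M^2(q+\log N_B)}{n}+\min\left\{MW_B\sqrt{\frac\eta n},\ \frac{M^2W_B^2}{n\xi}\right\}.
$$

**Theorem 2 (Minimax regret for arbitrary prices).** Suppose that $\bar c\le B\le\bar C-\bar c$, $n\ge q+\log N_B$, $0\le\eta\le8M^2/B$ and $\xi\ge0$.

(i) $\mathfrak R_{\rm mix}\asymp r_n(\xi)$.

(ii) $r_n(\xi+\bar c)\lesssim\mathfrak R_{\rm task}\lesssim r_n(\xi)$. Moreover, $\mathfrak R_{\rm task}\asymp r_n(\xi)$ if $\xi\ge\bar c$, or if all prices are equal and $B$ is a multiple of the price.

ACES-M with budget $\min(B+\xi,2B,\bar C)$ attains the upper bounds without knowing $M$, $\eta$ or the law of $\mathbf X$.

The constants do not depend on $K$ or on the prices. By (3), the choice $\eta=8M^2/B$ places no restriction on $P$. We use this choice in three examples.

* With unit prices, $W_B\asymp b\sqrt{\log(eK/b)}$, where $b=\min(B,K-B)$. For an integer $B\le K/2$ and $\xi=0$, the second term is $M^2\sqrt{\log N_B/n}$. The lower bound in Theorem 3(ii) of XXZ is smaller by a factor of order at least $\sqrt{K/B}$, because its coefficients have order at most $K^{-1/2}$ times the noise level. For $B=K-1$, the second term falls to $M^2\sqrt{\log K/(Kn)}$, although $\log N_B\asymp K$.
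* With prices $1,1,\frac12,\frac14,\ldots$, $B=1$ and $\xi=0$, we have $W_B\asymp1$ and $\log N_B\asymp K$. The rate is $M^2\{n^{-1/2}+(q+K)/n\}$, whereas the earlier upper bound contains $M^2\sqrt{K/n}$.
* With unit prices and $B=1$, the second term is $M^2\min\{\sqrt{\log K/n},\ \log K/(n\xi)\}$. This describes the whole passage from one query to two.

The argument for the first term also closes the gap in Theorem 2 of XXZ. In their Gaussian special case, a representation $\Psi(\mathbf X)$ is uniform on $[0,1]^p$, $\mathbb E\,\mathbf F\mathbf F^\top=\mathbf I_K$, and $Y=h_0(\mathbf X)+\varepsilon$ with independent $N(0,\sigma^2)$ noise. Their class $\mathcal M_B$ contains the functions $\widetilde r\circ\Psi+\boldsymbol\beta^\top\mathbf F$, where $\widetilde r$ is in the Hölder ball of smoothness $s$ and radius $L_r$, the support of $\boldsymbol\beta$ is affordable, and $\|\boldsymbol\beta\|_\infty\le\bar\beta$.

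**Corollary 1 (Hölder rate for arbitrary prices).** There are $\kappa,\kappa'>0$ depending only on $(s,p)$ with the following property. For all prices, all budgets and $n\ge\sigma^2\max\{\log(K+1)/\bar\beta^2,\ \kappa'/L_r^2\}$,

$$
\inf_{\widehat g}\sup_{h_0\in\mathcal M_B}\mathbb E\|\widehat g-h_0\|^2
\ge\kappa\left\{L_r^{\frac{2p}{2s+p}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{2s+p}}+\frac{\sigma^2(K_B+\log N_B)}{n}\right\}.
$$

The expression in braces is their rate $\psi_n^\star$. Under their conditions on the features, their upper bound for ACES-T is thus optimal however large $L_{\rm cost}$ is.

### 4.4 When a binding budget slows the rate

The gap in Theorem 2(ii) reflects a real effect. A fixed collection may leave part of the budget unspent, and the remainder acts as an allowance. The next theorem settles the rate in $n$ for the exact comparison made by XXZ.

**Theorem 3 (Ties determine the rate).** Fix the prices, $q$, $M$ and $0<B<\bar C$. Let $\xi=0$ and $\eta=8M^2/B$. The following hold as $n\to\infty$, with constants depending on the fixed quantities.

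(i) If at least two collections cost exactly $B$, then $\mathfrak R_{\rm task}$ has exact order $n^{-1/2}$.

(ii) Otherwise, $\mathfrak R_{\rm task}$ has exact order $n^{-1}$.

(iii) If $B\ge\bar c$, every procedure that spends at most $B$ on each input has worst-case regret of order at least $n^{-1/2}$. This includes ACES-T.

In part (ii), ACES-M attains the rate if no collection costs exactly $B$. If one does, a single additional comparison of empirical risks is used. For Lebesgue almost every price vector, all collections have different costs. ACES-T is then suboptimal by a factor of order at least $\sqrt n$ at every $B\in[\bar c,\bar C)$. The example of XXZ falls under part (i).

## 5 Discussion

The statistical cost of a budget is governed by its shadow price and by the width $W_B$. The number of affordable collections enters only at order $1/n$.

Some questions are left open. Our lower bounds in Theorems 2 and 3 use Gaussian outputs, and we do not claim that they are sharp for uniformly bounded classes. For unequal prices and $\xi<\bar c$, Theorem 2(ii) only brackets the dependence of $\mathfrak R_{\rm task}$ on the prices. Outside Gaussian designs, an oracle with input-dependent queries can beat $V_{\rm mix}$, and we do not study regret against it. Finally, solving (2) may take time exponential in $K$, as may ACES-T.

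# Supplementary Material

## A Upper bounds

Write $\tau=M^2/n$, $\nu_n=P-P_n$, $\ell_h=(Y-h)^2$ and $Z_A=\nu_n\ell_{m_A}$, where $P_n$ is the empirical measure. We use the relations

$$
\ell_h-\ell_{h'}=-2\Big(Y-\frac{h+h'}2\Big)(h-h'),\qquad R(h)-V(A)\ge\|h-m_A\|^2\quad(h\in\mathcal H_A). \tag{A.1}
$$

The second holds because $\mathcal H_A$ is convex.

For $B\le\bar C$, the minimum defining $V_{\rm mix}(B)$ is attained by some $\mu_B^*$ of average cost exactly $B$, since moving mass to $[K]$ cannot increase the risk. By (1), $\Delta_B$ vanishes on the support of $\mu_B^*$.

### A.1 Three lemmas

**Lemma A.1.** We have $W_B=W_{\bar C-B}$, $W_B^2\le BH_B$ and $\eta_BB\le V(\varnothing)-V([K])\le8M^2$. If $B\le B'\le\min(2B,\bar C)$, then $W_{B'}\le2W_B$ and $H_{B'}\le2H_B$.

*Proof.* The first claim follows by replacing $\pi$ with $1-\pi$, and the second by Cauchy–Schwarz.

Taking $A=\varnothing$ in (1) gives $\eta_BB\le\Gamma:=V(\varnothing)-V([K])$. For $f=m_\varnothing-m_{[K]}$, (A.1) and Assumption 1 give $\|f\|^2\le\Gamma\le2\sqrt2M\|f\|$. Thus $\Gamma\le8M^2$.

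The function $\omega$ is concave, being a geometric mean of nonnegative concave functions. Since $\omega(0)=\operatorname{ent}(0)=0$, multiplying $\pi$ by $B/B'$ proves the last claim. ∎

**Lemma A.2 (Prices bound distances).** For all $A,A'\subseteq[K]$,

$$
\|m_A-m_{A'}\|^2\le2\Delta_B(A)+2\Delta_B(A')+2\eta_BC(A\triangle A').
$$

*Proof.* The midpoint of $m_A$ and $m_{A'}$ lies in $\mathcal H_{A\cup A'}$. Its risk is $\frac12\{V(A)+V(A')\}-\frac14\|m_A-m_{A'}\|^2$. Also $2C(A\cup A')=C(A)+C(A')+C(A\triangle A')$. Therefore

$$
0\le\Delta_B(A\cup A')\le\tfrac12\{\Delta_B(A)+\Delta_B(A')+\eta_BC(A\triangle A')\}-\tfrac14\|m_A-m_{A'}\|^2.\qquad∎
$$

By convexity, Assumption 1 remains true when $Y-h$ is replaced by any $u$ in the convex hull of $\pm(Y-\mathcal H_{[K]})$. Expanding the exponential and using $\log z\le z-1$ gives, for such $u$ and for $f\in\mathcal H_{[K]}-\mathcal H_{[K]}$, the Bernstein bound

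$$
\log\mathbb E e^{t\nu_n(uf)}\le2t^2\tau\|f\|^2,\qquad |t|\le1/(2\tau). \tag{A.2}
$$

Define

$$
\Omega_A=\sup_{h\in\mathcal H_A}\big[\,|\nu_n(\ell_h-\ell_{m_A})|-\tfrac12\{R(h)-V(A)\}\big],\qquad e_A=R(\widehat m_A)-V(A).
$$

Both are nonnegative, and the definitions give

$$
V(A)-Z_A+\tfrac12e_A-\Omega_A\le\widehat R_n(A)\le V(A)-Z_A. \tag{A.3}
$$

**Lemma A.3 (Fitting error).** $\mathbb E\exp\{\Omega_A/(720\tau)\}\le e^{q+|A|}$.

*Proof.* Let $d=q+|A|$, $z>0$ and $r^2=\tau z$. Let $\mathcal U$ be the convex hull of $\pm(Y-\mathcal H_A)$, and let $\mathcal S=\{f\in\mathcal H_A-\mathcal H_A:\|f\|\le r\}$. These sets are compact, convex and symmetric, with dimensions at most $d+1$ and $d$.

Give each set the norm for which it is the unit ball. They then have $1/4$-nets of sizes at most $9^{d+1}$ and $9^d$. The maximum of a bilinear form on $\mathcal U\times\mathcal S$ is at most twice its maximum on the product of the nets.

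For each pair in the nets, (A.2) with $t=1/(2\tau)$ gives $\mathbb P\{\nu_n(uf)>3r^2\}\le e^{-z}$. Hence $|\nu_n(uf)|\le6r^2$ on $\mathcal U\times\mathcal S$ with probability at least $1-e^{7d-z}$. On this event, rescaling gives $|\nu_n(uf)|\le6r\max(r,\|f\|)$ for every $f\in\mathcal H_A-\mathcal H_A$. By (A.1),

$$
\Omega_A\le\sup_{v\ge0}\{12r\max(r,v)-v^2/2\}=72\tau z .
$$

Thus $\Omega_A/(72\tau)$ is stochastically smaller than $7d$ plus a standard exponential variable. The expectation in the lemma is at most $e^{0.7d}/0.9\le e^d$. ∎

### A.2 Proof of Theorem 1

Fix an event determined by $\mathcal D_n$ that has probability $e^{-x}>0$. In this proof, expectations and mutual informations are conditional on that event. We show that

$$
\mathbb E R_P(\widehat g_B)-V_{\rm mix}(B)\lesssim\sqrt{\tau\eta_B}\,(W_B+\sqrt{Bx})+\tau(q+H_B+x). \tag{A.4}
$$

The case $x=0$ is (4). For the probability bound, consider the event that the regret exceeds the bound (A.4) evaluated at $x=\log(1/\delta)$. If this event had probability above $\delta$, conditioning on it would contradict (A.4).

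**Step 1: Basic inequality.** Draw $\widehat A\sim\widehat\mu_B$ and, independently of everything else, $A^*\sim\mu_B^*$. Put

$$
\pi_k=\mathbb P(k\in\widehat A),\qquad \bar\Delta=\mathbb E\Delta_B(\widehat A),\qquad \bar e=\mathbb Ee_{\widehat A}.
$$

Then $\sum c_k\pi_k=B$, and the left side of (A.4) equals $\bar\Delta+\bar e$. By (2) and (A.3),

$$
\bar\Delta+\tfrac12\bar e\le\mathbb E(Z_{\widehat A}-Z_{A^*})+\mathbb E\Omega_{\widehat A}. \tag{A.5}
$$

**Step 2: Change of measure.** Let $T$ take finitely many values. The Donsker–Varadhan inequality, applied given $T$, yields

$$
\mathbb E\varphi(\mathcal D_n,T)\le x+I(\mathcal D_n;T)+\mathbb E\log\int e^{\varphi(\cdot,T)}\,dP^n . \tag{A.6}
$$

The entropy of $\widehat A$ is at most $\sum\operatorname{ent}(\pi_k)\le H_B$. Also $\mathbb E|\widehat A|\log2\le\sum\operatorname{ent}(\pi_k/2)\le H_B$. Lemma A.3 therefore gives

$$
\mathbb E\Omega_{\widehat A}\lesssim\tau(q+H_B+x). \tag{A.7}
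$$

Now let $(A,A')$ be a random pair with $x+I(\mathcal D_n;A,A')\le\iota$. Apply (A.6) to $t(Z_A-Z_{A'})$, use (A.1) and (A.2), and optimize over $0<t\le1/(4\tau)$. This gives

$$
\mathbb E(Z_A-Z_{A'})\lesssim\{\tau\iota\,\mathbb E\|m_A-m_{A'}\|^2\}^{1/2}+\tau\iota. \tag{A.8}
$$

**Step 3: A chain of resampled collections.** Put $\chi_k=\operatorname{ent}(\pi_k)$ and $v_k=c_k\pi_k(1-\pi_k)$. Label the indices with $0<\pi_k<1$ as $1,\ldots,K'$, in nonincreasing order of $v_k/\chi_k$. Let $t_k=\chi_1+\cdots+\chi_k$, with $t_0=0$, and let $S_j=\{k\le K':t_k\le2^j\}$ for $j\in\mathbb Z$.

If $x>0$, choose $j_0$ with $2^{j_0}\le x<2^{j_0+1}$. If $x=0$, choose $j_0$ with $S_{j_0}=\varnothing$. Let $j_1$ be the least $j\ge j_0$ with $S_j=[K']$.

For $j_0\le j\le j_1$, use fresh randomness to draw $A_j$ from the conditional law of $\widehat A$ given $\widehat A\cap S_j$. Each $A_j$ has the law of $\widehat A$ and agrees with it on $S_j$. In particular, $A_{j_1}=\widehat A$ almost surely.

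For the pair $(A_{j_0},A^*)$ we may take $\iota=2x$, and Lemma A.2 bounds the mean squared distance by $2\bar\Delta+4\eta_BB$.

For $j_0<j\le j_1$, the pair $(A_j,A_{j-1})$ depends on the sample only through $\widehat A\cap S_j$, whose entropy is at most $2^j$. We may thus take $\iota=2^{j+1}$. The two sets agree on $S_{j-1}$. They disagree at any other $k$ with probability at most $2\min(\pi_k,1-\pi_k)\le4\pi_k(1-\pi_k)$. Lemma A.2 gives

$$
\mathbb E\|m_{A_j}-m_{A_{j-1}}\|^2\le4\bar\Delta+8\eta_B\sum_{k\notin S_{j-1}}v_k .
$$

These values of $j$ satisfy $2^{j-1}<t_{K'}\le H_B$. Summing (A.8) along the chain, we obtain

$$
\mathbb E(Z_{\widehat A}-Z_{A^*})\lesssim\sqrt{\tau\bar\Delta(H_B+x)}+\tau(H_B+x)+\sqrt{\tau\eta_B}\,(\sqrt{Bx}+\Sigma), \tag{A.9}
$$

where $\Sigma=\sum_{j\in\mathbb Z}2^{j/2}\big(\sum_{k\notin S_{j-1}}v_k\big)^{1/2}$.

**Step 4: Summing the scales.** Let $\phi(t)=\sqrt{v_k/\chi_k}$ on $[t_{k-1},t_k)$, and let $\phi(t)=0$ for $t\ge t_{K'}$. Then $\phi$ is nonincreasing, and $\int_0^\infty\phi=\sum_k\sqrt{v_k\chi_k}\le W_B$. The ordering also gives $\sum_{k\in S_i\setminus S_{i-1}}v_k\le2^i\phi(2^{i-1})^2$. Hence

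$$
\Sigma\le\sum_j2^{j/2}\sum_{i\ge j}2^{i/2}\phi(2^{i-1})\le4\sum_i2^i\phi(2^{i-1})\le16W_B .
$$

Insert (A.7) and (A.9) into (A.5). The arithmetic–geometric mean inequality absorbs the term containing $\sqrt{\bar\Delta}$ into the left side, and (A.4) follows. ∎

### A.3 Upper bounds in Theorem 2

Let $B'=\min(B+\xi,2B,\bar C)$ and $\eta'=\eta_{B'}\le\eta$. Convexity gives $V_{\rm mix}(B)\ge V_{\rm mix}(B')+\eta'(B'-B)$. By Theorem 1 and Lemma A.1, for a universal $\kappa$,

$$
\mathbb ER_P(\widehat g_{B'})-V_{\rm mix}(B)\le\kappa\tau(q+H_B)+\big\{\kappa W_B\sqrt{\tau\eta'}-\eta'(B'-B)\big\}.
$$

If $B'=\bar C$, then $\eta'=0$ and the term in braces vanishes. Otherwise that term is at most both $\kappa W_B\sqrt{\tau\eta}$ and $\kappa^2\tau W_B^2/(B'-B)$. Here $B'-B$ equals $\xi$ or $B$, and in the latter case we use $W_B^2/B\le H_B$. By (3), $\mathfrak R_{\rm task}\le\mathfrak R_{\rm mix}\lesssim r_n(\xi)$. ∎

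## B Lower bounds

### B.1 Grouping the models

A *grouping of $E\subseteq[K]$ within $b$* is a family of disjoint nonempty sets $G\subseteq E$ with weights $\gamma_G$, such that $\sum_G\gamma_G\le b$ and $\gamma_G/2<c_k\le\gamma_G$ for $k\in G$. Put $n_G=|G|+1$. Taking at most one model from each group costs at most $b$, so

$$
\sum_G\log n_G\le\log N_b. \tag{B.1}
$$

**Lemma B.1.** Let $b\ge\bar c$, $\pi\in[0,1]^E$ and $\sum_{k\in E}c_k\pi_k\le b$. There are two groupings of $E$ within $b$ that satisfy, respectively,

$$
\sum_G\log n_G\ge\frac1{24}\sum_{k\in E}\operatorname{ent}(\pi_k),\qquad
\sum_G\sqrt{\gamma_G\log n_G}\ge\frac1{24}\sum_{k\in E}\sqrt{c_k}\,\omega(\pi_k).
$$

Moreover, $\log N_b\le H_b\le24\log N_b$.

*Proof.* For $i\ge0$, let $E_i=\{k\in E:2^{-i-1}b<c_k\le2^{-i}b\}$. Split each nonempty $E_i$ as evenly as possible into $s_i=\max(1,\lceil\sum_{k\in E_i}\pi_k\rceil)\le|E_i|$ groups of weight $2^{-i}b$. Then $n_G\ge|E_i|/s_i$. The total weight is at most $2b+2\sum c_k\pi_k\le4b$.

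We have $\operatorname{ent}(u)\le u\log(e/u)$ and $\omega(u)\le u\sqrt{\log(e/u)}$, and both bounds are increasing and concave on $[0,1]$. Jensen's inequality and $\log(en_G)\le3\log n_G$ give

$$
\sum_{k\in E_i}\operatorname{ent}(\pi_k)\le s_i\log\frac{e|E_i|}{s_i}\le3\sum_{G\subseteq E_i}\log n_G .
$$

In the same way, $\sum_{k\in E_i}\sqrt{c_k}\,\omega(\pi_k)\le3\sum_{G\subseteq E_i}\sqrt{\gamma_G\log n_G}$.

Put each group in its own batch, and merge two batches whenever their total weight is at most $b$. Fewer than eight batches remain at the end, because any two of them weigh more than $b$. For each of the two sums, the best batch is the required grouping.

Taking $E=[K]$ and using (B.1) gives $H_b\le24\log N_b$. Subadditivity of entropy, applied to a uniformly drawn collection of cost at most $b$, gives $\log N_b\le H_b$. ∎

### B.2 Gaussian designs

Put $\sigma=M/5$. In a *Gaussian design*, $\mathbf X$ is a standard normal vector. The features are an intercept and $q-1$ of its coordinates. The outputs are linearly independent linear forms in the other coordinates. The class $\mathcal H_A$ is the $L_2$ ball of radius $\sigma$ in the span of $(\mathbf b_q,\mathbf F_A)$. We take $Y=h_0(\mathbf X)+\varepsilon$, with $h_0$ affine, $\|h_0\|\le\sigma$ and independent $N(0,\sigma^2)$ noise.

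**Lemma B.2.** Such a law satisfies Assumption 1. If a procedure queries the collection $Q$ at a new input, its risk is at least $\mathbb EV(Q)$.

*Proof.* Any normal variable $U$ satisfies $\mathbb EU^{2r}\le2^rr!\|U\|^{2r}$. Since $\|Y-h\|^2\le5\sigma^2$ and $\|h'-h''\|\le2\sigma$, Cauchy–Schwarz bounds the moment in Assumption 1 by $r!(20\sigma^2)^{r-1}\|h'-h''\|^2$.

The event $\{Q=A\}$ and the prediction on it are determined by $\mathbf b_q$, $\mathbf F_A$ and the procedure's random number. By joint normality, the conditional variance of $Y$ given these variables is constant. It equals $V(A)$, because the projection of $h_0$ on the span of $(\mathbf b_q,\mathbf F_A)$ has norm at most $\sigma$. Summing over $A$ proves the claim. ∎

### B.3 The term of order $1/n$

Given a family of groups, let $J=(J_G)$ have independent coordinates, with $J_G$ uniform on $G\cup\{0\}$.

**Lemma B.3.** Let the functions $f_k$, indexed by the members of disjoint groups, be orthonormal, and let $f_0=0$. Let $h_J=\sum_G\beta_Gf_{J_G}$, where $\beta_G^2=\sigma^2\log n_G/(4n)$. If $Y=h_J(\mathbf X)+\varepsilon$ with independent $N(0,\sigma^2)$ noise, then every estimator satisfies

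$$
\mathbb E\|\widehat g-h_J\|^2\ge\frac{\sigma^2}{64n}\sum_G\log n_G .
$$

*Proof.* By Bessel's inequality it suffices to bound the error in the coefficients of each group. Condition on the other coordinates of $J$. The mutual information between $J_G$ and the sample is at most the largest Kullback–Leibler divergence from the law with $J_G=0$. This equals $n\beta_G^2/(2\sigma^2)=\frac18\log n_G$.

By Fano's inequality, decoding $J_G$ with error probability below $1/4$ requires information at least $\log n_G-\operatorname{ent}(1/4)-\frac14\log(n_G-1)$. This exceeds $\frac18\log n_G$ for all $n_G\ge2$.

The candidate coefficient vectors are $\beta_G$-separated. When the nearest candidate is wrong, the squared error is at least $\beta_G^2/4$. Each group thus contributes at least $\beta_G^2/16$. ∎

For Theorem 2, take a Gaussian design with independent standard normal outputs. Use the first grouping of Lemma B.1, with $E=[K]$, $b=B$ and $\pi$ attaining $H_B$. Add each feature as a group of its own.

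By (B.1) and $n\ge q+\log N_B$, we have $\|h_J\|\le\sigma$. Each $h_J$ lies in an affordable class, so $\eta_B=0$ and both benchmarks equal $\sigma^2$. Lemma B.3 gives

$$
\mathfrak R_{\rm mix}\ge\mathfrak R_{\rm task}\gtrsim M^2(q+\log N_B)/n. \tag{B.2}
$$

*Proof of Corollary 1.* Delete the models with $c_k>B$. Apply Lemmas B.1 and B.3 to the remaining outputs, with $\widetilde r=0$. The condition on $n$ gives $\beta_G\le\bar\beta$. Since $K_B\log2\le\log N_B$, this yields the second term.

The first term follows from the classical bump construction (Stone, 1982). Let $\varphi$ be smooth, supported in $(0,1)^p$ and of unit $L_2$ norm. The functions $l^{p/2}\varphi(l\Psi-j)$, for $j\in\{0,\ldots,l-1\}^p$, are orthonormal. Treat each as a group. The Hölder norm of the resulting $h_J$, as a function of $\Psi$, is at most $\kappa''\sigma l^{s+p/2}/\sqrt n$, where $\kappa''$ depends only on $(s,p)$. Take the largest integer $l$ for which this is at most $L_r$. A suitable $\kappa'$ ensures $l\ge1$. Lemma B.3 gives a lower bound of order $\sigma^2l^p/n$, which is the first term. ∎

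### B.4 The budget term

Let $b=\min(B,\bar C-B)$. Then $\bar c\le b\le\bar C/2$, $W_b=W_B$ and $N_b\le N_B$.

**Step 1: Groups and a reserve.** Split $[K]$ into the longest initial segment of cost at most $\bar C/2$, the next model, and the rest. Each part costs at most $\bar C/2$. One part $E$ carries at least a third of the optimal sum defining $W_b$. Lemma B.1 gives a grouping of $E$ within $b$ with

$$
\sum_G\sqrt{\gamma_G\log n_G}\ge W_B/72. \tag{B.3}
$$

The complement of $E$ costs at least $b$, so it contains a set $T$ with $b\le C(T)\le2b$.

Given $J$, consider the sets $\{J_G:J_G\ne0\}\cup T'$ with $T'\subseteq T$. If $B\le\bar C/2$, call these sets *good*. Otherwise call their complements good. Adding the members of $T$ one at a time moves the cost of these sets from at most $b$ to at least $b$, in steps of at most $\bar c$. Consequently:

* some mixture of good collections has average cost exactly $B$;
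* some good collection has cost in $[B-\bar c,B]$;
* if the prices are equal and $B$ is a multiple of the price, some good collection costs exactly $B$.

**Step 2: A design in which all good collections tie.** Let $\lambda$ satisfy

$$
\frac{\sigma^2\log N_B}{nB}\le\lambda\le\frac{\eta}{1800}. \tag{B.4}
$$

Let $\zeta_k$ and $U_G$ be independent standard normal coordinates of $\mathbf X$, and let $\Pi_A$ be the projection on the span of $\mathbf F_A$. We construct outputs and a function $\bar h$ with three properties.

(a) $\|\bar h\|^2\le4\lambda B$.

(b) $D(A):=\lambda C(A)-\|\Pi_A\bar h\|^2\ge0$, with equality for good $A$.

(c) For $k\in G$, $\langle\Pi_A\bar h,\zeta_k\rangle$ equals $d_kw_k(A)$ plus a constant not depending on $A$. Here $d_k^2\ge3\lambda\gamma_G/8$, $0\le w_k\le1$, and $w_k(A)=\mathbf 1\{k=J_G\}$ for good $A$.

If $B>\bar C/2$, take $F_k=\zeta_k$ and $\bar h=\sum_k\sqrt{\lambda c_k}\,\zeta_k$. The properties hold with $D=0$, $d_k=-\sqrt{\lambda c_k}$ and $w_k(A)=\mathbf 1\{k\notin A\}$.

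If $B\le\bar C/2$, define $\alpha_k>0$ for $k\in G$ by

$$
\frac{\alpha_k^2}{1+\alpha_k^2}=y_k:=\frac{c_k}{2\gamma_G}\in\Big(\frac14,\frac12\Big].
$$

Take $F_k=\alpha_kU_G+\zeta_k$ for $k\in G$, take $F_k=\zeta_k$ for ungrouped models, and let

$$
\bar h=\sum_G\sqrt{2\lambda\gamma_G}\,U_G+\sum_{k\in T}\sqrt{\lambda c_k}\,\zeta_k .
$$

Property (a) is immediate. With $x_G=\sum_{k\in A\cap G}\alpha_k^2$, we have

$$
\Pi_AU_G=\frac{\sum_{k\in A\cap G}\alpha_kF_k}{1+x_G},\qquad
\|\Pi_AU_G\|^2=\frac{x_G}{1+x_G}\le\sum_{k\in A\cap G}y_k .
$$

Equality holds if $|A\cap G|\le1$, which proves (b). Property (c) holds with

$$
d_k=\sqrt{2\lambda\gamma_Gy_k(1-y_k)},\qquad w_k(A)=\mathbf 1\{k\in A\}\frac{1+\alpha_k^2}{1+x_G}.
$$

In both cases the design, $\bar h$ and the functions $w_k$ do not depend on $J$.

**Step 3: A hidden perturbation.** For $k\in G$, put $\theta_k=\mathbf 1\{k=J_G\}-n_G^{-1/2}$. Let

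$$
a_G=\frac\sigma5\sqrt{\frac{\lambda\gamma_G\log n_G}{n}},\qquad
\delta_J=\sum_G\sum_{k\in G}\frac{a_G\theta_k}{d_k}\zeta_k,\qquad h_J=\bar h+\delta_J .
$$

By (c), $a_G^2/d_k^2\le\sigma^2\log n_G/(8n)$. Since $\sum_{k\in G}\theta_k^2\le2$, (B.1) gives

$$
\|\delta_J\|^2\le\sigma^2\log N_B/(4n). \tag{B.5}
$$

By (a), (B.4) and $\eta\le200\sigma^2/B$, we get $\|h_J\|^2\le9\lambda B\le\sigma^2$. Thus Lemma B.2 applies with $h_0=h_J$. Lemma A.1 gives $\eta_B\le\|h_J\|^2/B\le\eta$, so all these laws are admissible.

Fix $G$ and condition on the other coordinates of $J$. Let $p_k$ be the density of the sample when $J_G=k$. Changing $J_G$ from $k$ to $l$ changes $h_J$ by a centered normal variable of variance $u\sigma^2$, where $u\le\log n_G/(4n)\le1/4$. Hence

$$
\int p_k^2/p_l=(1-2u)^{-n/2}\le e^{2nu}\le n_G^{1/2}.
$$

Let $\bar p$ be the average of the $n_G$ densities, and let $\rho_k=p_k/(n_G\bar p)$ be the posterior probability of $k$. Convexity of $t\mapsto1/t$ gives $\mathbb E\rho_k^2=n_G^{-2}\int p_k^2/\bar p\le n_G^{-3/2}$.

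Let $\widehat A$ be the collection that a trained procedure queries at a new input. Given the sample, it is independent of $J$. Using $0\le w_k\le1$ and $(\rho-t)_+\le\rho^2/(4t)$, we obtain

$$
\mathbb E\sum_{k\in G}\theta_kw_k(\widehat A)\le\sum_{k\in G}\mathbb E(\rho_k-n_G^{-1/2})_+\le\tfrac14(1-1/n_G).
$$

For good collections, the same sum has expectation $(1-1/n_G)(1-n_G^{-1/2})$. This exceeds the last bound by at least $\frac12(\frac34-2^{-1/2})>1/50$.

**Step 4: The regret.** We have $V(A)=\sigma^2+\|h_J\|^2-\|\Pi_Ah_J\|^2$. Expanding the last term and using (c) gives

$$
V(A)+\lambda C(A)=L_J+D(A)-2\sum_Ga_G\sum_{k\in G}\theta_kw_k(A)-\|\Pi_A\delta_J\|^2,
$$

where $L_J$ does not depend on $A$.

Apply this identity to $\widehat A$, whose average cost is at most $B+\xi$, and to the good mixture of average cost $B$. Subtract and average over $J$. Lemma B.2, property (b), Step 3, (B.3) and (B.5) yield

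$$
\mathfrak R_{\rm mix}\ge\kappa_0\sigma W_B\sqrt{\lambda/n}-\lambda\xi-\sigma^2\log N_B/(4n),\qquad\kappa_0=1/9000. \tag{B.6}
$$

Choose

$$
\lambda=\min\Big\{\frac{\eta}{1800},\ \frac{\kappa_0^2\sigma^2W_B^2}{4n\xi^2}\Big\}.
$$

Then $\sigma W_B\sqrt{\lambda/n}$ has the order of the minimum in $r_n(\xi)$, and $\lambda\xi$ is at most half of the first term in (B.6).

If this $\lambda$ violates the lower inequality in (B.4), then (3) gives $\sigma W_B\sqrt{\lambda/n}\lesssim\sigma^2\log N_B/n$, and (B.2) suffices. Otherwise, adding a sufficiently large universal multiple of (B.2) to (B.6) gives $\mathfrak R_{\rm mix}\gtrsim r_n(\xi)$.

For $\mathfrak R_{\rm task}$, replace the good mixture by a good collection with cost in $[B-\bar c,B]$. This replaces $\xi$ by $\xi+\bar c$ in (B.6), and nothing is lost if that collection costs exactly $B$. Finally, $r_n(\xi+\bar c)\ge r_n(\xi)/2$ when $\xi\ge\bar c$. This completes the proof of Theorem 2. ∎

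## C Proof of Theorem 3

In this section, $O(\cdot)$ may depend on the prices, $B$, $q$ and $M$, but not on the design, $P$ or $n$.

### C.1 Parts (i) and (iii)

The upper bound in (i) follows from Theorem 1 and (3).

For the lower bound, let $A_+\ne A_-$ both cost $B$. Put $s_k=\mathbf 1\{k\in A_+\}-\mathbf 1\{k\in A_-\}$, $t=n^{-1/2}$ and $\lambda=\sigma^2/(4\bar C)$. In a Gaussian design with independent standard normal outputs, let

$$
h_\pm=\sum_k\sqrt{\lambda c_k(1\pm ts_k)}\,F_k .
$$

Since $\sum c_ks_k=0$, both functions have squared norm $\sigma^2/4$. The corresponding risks are

$$
V_\pm(A)=\tfrac54\sigma^2-\lambda C(A)\mp\lambda t\,\psi(A),\qquad\psi(A)=\sum_{k\in A}c_ks_k .
$$

Let $d=C(A_+\setminus A_-)>0$. Then $|\psi|\le d$ and $\psi(A_\pm)=\pm d$. By Lemma B.2, the regret under $h_\pm$ is at least $\lambda t\{d\mp\mathbb E_\pm\psi(\widehat A)\}$.

We have $\|h_+-h_-\|^2\le2t^2\lambda\bar C$, so the Kullback–Leibler divergence between the two laws of the sample is at most $1/4$. By Pinsker's inequality their total variation distance is below $1/2$. The average of the two regrets is therefore at least $\lambda td/2$, which proves (i).

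For (iii), let $S$ be a minimal unaffordable collection. It has at least two members, because $B\ge\bar c$. Repeat the argument with the auxiliary prices $\mathbf 1\{k\in S\}$ and the auxiliary budget $|S|-1$, taking for $A_\pm$ two subsets of $S$ of size $|S|-1$. These subsets are affordable at the true prices. A procedure that spends at most $B$ on each input never queries all of $S$, so it meets the auxiliary budget. The same lower bound follows. ∎

### C.2 Part (ii)

The lower bound follows from Lemma B.3 applied to the intercept in a Gaussian design.

For the upper bound, let $B-g$ be the largest cost of a collection that is strictly below $B$. By (1), every collection cheaper than $B$ satisfies

$$
V(A)\ge V_{\rm mix}(B)+\eta_Bg. \tag{C.1}
$$

If no collection costs exactly $B$, Theorem 1 thus bounds the regret of ACES-M by $O(\sqrt{\eta_B/n}+1/n)-\eta_Bg$. This is at most $O(1/n)$.

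Now suppose that exactly one collection $A_0$ costs $B$. Put $B_1=B-g/2$, and let $\widehat V_1$ be the optimal value of (2) at budget $B_1$. If $\widehat R_n(A_0)\le\widehat V_1$, query $A_0$ and predict with $\widehat m_{A_0}$. Otherwise use $\widehat g_B$. The average cost is $B$ in both cases. With $0/0=0$, define

$$
\Lambda=\max_A\Omega_A+\max_{A,A'}\frac{(Z_A-Z_{A'})^2}{\|m_A-m_{A'}\|^2}.
$$

Lemma A.3 and Assumption 1 with $r=2$ give $\mathbb E\Lambda=O(1/n)$, and (A.3) gives $e_A\le2\Lambda$. It suffices to bound the regret by $O(\Lambda)$.

For $b\in\{B_1,B\}$, choose $A_b$ with $\Delta_b(A_b)=0$, and put $z_b=V_{\rm mix}(b)-Z_{A_b}$. Lemma A.2 gives $|Z_A-Z_{A_b}|^2\le2\Lambda\{\Delta_b(A)+\eta_b\bar C\}$. By (A.3) and the arithmetic–geometric mean inequality, every $A$ satisfies

$$
\big|\widehat R_n(A)-z_b+\eta_b\{C(A)-b\}-\Delta_b(A)\big|\le0.1\,\Delta_b(A)+0.01\,\eta_bg+O(\Lambda). \tag{C.2}
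$$

*Case 1: $A_0$ is chosen.* Take $b=B_1$. Averaging (C.2) over $\mu_b^*$, and applying it to $A_0$, gives

$$
z_b+0.9\Delta_b(A_0)-0.51\eta_bg-O(\Lambda)\le\widehat R_n(A_0)\le\widehat V_1\le z_b+0.01\eta_bg+O(\Lambda).
$$

Hence $\Delta_b(A_0)\le\eta_bg+O(\Lambda)$, which means that $V(A_0)\le V_{\rm mix}(b)+\eta_bg/2+O(\Lambda)$. By (1), every other affordable collection has risk at least $V_{\rm mix}(b)+\eta_bg/2$. The regret is therefore at most $O(\Lambda)$.

*Case 2: $\widehat g_B$ is chosen.* Take $b=B$. Averaging (C.2) over $\widehat\mu_{B_1}$, and applying it to $A_0$, gives

$$
z_B+0.49\eta_Bg-O(\Lambda)\le\widehat V_1<\widehat R_n(A_0)\le z_B+1.1\Delta_B(A_0)+0.01\eta_Bg+O(\Lambda).
$$

Since $V(A_0)=V_{\rm mix}(B)+\Delta_B(A_0)$, this and (C.1) show that

$$
V_{\rm task}(B)\ge V_{\rm mix}(B)+0.4\eta_Bg-O(\Lambda).
$$

Averaging (C.2) over $\widehat\mu_B$ and over $\mu_B^*$, and using (2), gives $0.9\sum_A\widehat\mu_B(A)\Delta_B(A)\le0.02\eta_Bg+O(\Lambda)$. Therefore

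$$
R_P(\widehat g_B)\le V_{\rm mix}(B)+0.03\eta_Bg+O(\Lambda)\le V_{\rm task}(B)+O(\Lambda).\qquad∎
$$
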